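# Oracle-Efficient Model-Free Learning for Contextual MDPs: Signed Least Squares Suffices and Convex Losses Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits reduce to offline regression when the reward function is realizable. The known extensions to stochastic Contextual Markov Decision Processes (CMDPs) also require a realizable model of the dynamics. We study tabular CMDPs in which the learner only has a class $\mathcal F$ containing the optimal value function, and the dynamics depend on the context arbitrarily. We give an oracle-efficient algorithm with regret $\widetilde O(\mathrm{poly}(H,S,A)\sqrt{T\log|\mathcal F|})$. Its oracle solves least-squares problems over $\mathcal F$ in which some weights are negative. We then show that negative weights cannot be replaced by any choice of convex loss: with four states and $\log|\mathcal F|=\mathrm{poly}(H)$, a learner making $2^H$ calls to exact empirical risk minimization with arbitrary convex losses has linear regret for $2^H$ rounds. Finally, the rate $\sqrt T$ requires $\widetilde\Omega(\sqrt T)$ calls to any oracle that returns members of $\mathcal F$, whereas $O(H\log\log T)$ calls suffice with a model class.

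## 1 Introduction

In a Contextual Markov Decision Process (CMDP), each episode begins with a context, such as a customer profile or a patient record, which determines the rewards and transitions for the next $H$ steps (Hallak et al., 2015). There are few states and actions, but a context may never recur. The learner must therefore generalize across contexts to keep its regret small over $T$ rounds.

For contextual bandits ($H=1$), the FALCON algorithm (Simchi-Levi and Xu, 2022) attains the optimal regret from two ingredients: a class containing the action-value function, and a least-squares oracle for that class. Qian, Hu and Simchi-Levi (2024) extended the reduction to CMDPs. Their algorithm LOLIPOP needs a class containing the whole model, and they left model-free learning open.

The difference is substantial. A model class must predict every transition under every context. It always induces a value class of at most the same size, while a small value class can be compatible with dynamics that are impossible to learn. The direct analogue of the bandit result is the following question. *Can a stochastic CMDP be learned efficiently, with $\sqrt T$ regret, from a class containing only its optimal value function and an offline regression oracle for that class?*

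Later work has sharpened the model-based rates (Levy et al., 2026a,b) and reduced the cost of planning (Hu et al., 2026), but it still assumes realizable dynamics. General value-based methods need further assumptions, such as Bellman completeness, low Bellman rank or resets (see Section 3).

**Table 1.** Results for i.i.d. contexts. Here $\sqrt T$ hides polynomial factors in $H,S,A,\log T$ and the logarithm of the class size. The lower bounds hold for $T$ up to exponential in $H$.

| Result | Realizable object | Oracle | Calls | Regret |
|---|---|---|---|---|
| E2D (Foster et al., 2021) | Model | Online density estimation | $O(T)$ | $\sqrt T$ |
| LOLIPOP (Qian et al., 2024) | Model | Offline density estimation | $O(H\log\log T)$ | $\sqrt T$ |
| OVI-CMDP (Levy et al., 2026b) | Model | Squared loss and log loss | $O(T)$ | $\sqrt T$ |
| **Theorem 4.1** | Optimal value | Signed least squares | $\mathrm{poly}(T)$ | $\sqrt T$ |
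| **Theorem 4.2** | Optimal value | Any convex loss | $2^H$ | $\Omega(T)$ |
| **Theorem 4.3** | Optimal value | Any loss | $q\ge1$ | $\Omega(T/q)$ |

We answer the question in both directions. The answer is no for ordinary regression, and for every other convex loss. The answer is yes once the least-squares problem may have negative weights. Three ideas underlie these results.

(1) The algorithm never estimates transitions or occupancy measures. For each context it builds ellipsoids that constrain the temporal differences of the optimal value function, and it plans directly in them.

(2) For each context, the collected data either certify the current plan or justify shrinking an ellipsoid. Deciding between the two reduces to optimizing a quadratic function over the class.

(3) For the lower bound, we construct random MDPs in which a trajectory leaves the posterior *mean* of every optimal value unchanged, up to an exponentially small error. The information lies in higher moments, and we show that convex losses cannot extract it.

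## 2 Preliminaries

### 2.1 Problem Setup

A tabular CMDP has a context space $\mathcal C$, a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a horizon $H$ and an initial state $s^1$. Each context $c$ has transition kernels $P^h(\cdot\mid s,a;c)$ and reward distributions $R^h(s,a;c)$. Rewards are nonnegative and sum to at most $1$ in an episode.

In round $t$, a context $c_t$ is drawn independently from an unknown distribution $\mathcal D$. The learner sees it, chooses a policy $\pi_t$, and observes a trajectory $s^1,a^1,r^1,\dots,s^H,a^H,r^H,s^{H+1}$.

The optimal value functions satisfy $V_\star^{H+1}=0$ and
$$Q_\star^h(s,a;c)=\mathbb E\big[r^h+V_\star^{h+1}(s^{h+1};c)\mid s^h=s,a^h=a,c\big],\qquad V_\star^h(s;c)=\max_aQ_\star^h(s,a;c).\tag{1}$$
Let $\mathrm{reg}(\pi,c)$ be $V^1_\star(s^1;c)$ minus the expected return of $\pi$ under $c$. We measure the expected regret $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\mathrm{reg}(\pi_t,c_t)$.

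A *table* is a vector of numbers $Q^h(s,a),V^h(s)\in[0,1]$ for $h\in[H]$, together with the constant entries $V^{H+1}(s)=0$. A *value class* $\mathcal F$ is a finite list of at least two maps from contexts to tables. We write $Q_f^h(s,a;c)$ and $V_f^h(s;c)$ for the entries of $f(c)$.

**Assumption 2.1 (Value realizability).** Some $f_\star\in\mathcal F$ has $Q_{f_\star}=Q_\star$ and $V_{f_\star}=V_\star$.

Any class containing $Q_\star$ gives such a value class, of the same size, by appending $V=\max_aQ$. We do not require this relation of members other than $f_\star$.

### 2.2 Offline Regression Oracles

The learner knows $|\mathcal F|$ and accesses $\mathcal F$ only through an oracle. It can evaluate every function that the oracle returns. Ties are broken by a fixed order.

**Definition 2.1 (Signed least-squares oracle).** The input is a list of contexts $c_l$, pairs of table positions $(i_l,i'_l)$, targets $y_l\in\mathbb R$ and weights $\alpha_l\in\mathbb R$. The output minimizes
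$$\sum_l\alpha_l\big(f(c_l)_{i_l}-f(c_l)_{i'_l}-y_l\big)^2\quad\text{over }f\in\mathcal F.$$

Ordinary regression is the case in which all $\alpha_l\ge0$ and each $i'_l$ is a constant zero entry.

**Definition 2.2 (Convex ERM oracle).** The input is a list of contexts $c_l$ and real-valued convex functions $\ell_l$ of a table. The output minimizes $\sum_l\ell_l(f(c_l))$ over $f\in\mathcal F$.

This covers the squared, absolute, logistic and quantile losses, on one layer or jointly on all layers. It also covers Definition 2.1 with nonnegative weights.

**Additional notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Unsubscripted norms and inner products are Euclidean, also for arrays. The symbols $O,\Theta,\lesssim$ hide absolute constants.

## 3 Related Works

**Contextual bandits and contextual MDPs.** Foster et al. (2021) reduce CMDPs to online density estimation, and Qian et al. (2024) reduce them to offline density estimation. The best model-based rate with offline oracles is due to Levy et al. (2026b). From this line of work we borrow the device of replaying the algorithm's past at each new context, which goes back to Xu and Zeevi (2020).

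**Value-based reinforcement learning.** A CMDP is an MDP on pairs $(c,s)$. The generic bound on its Bellman rank (Jiang et al., 2017) grows with $|\mathcal C|$. Its coverability is at most $SA$, but results under coverability add Bellman completeness (Xie et al., 2023), realizable density ratios (Amortila et al., 2024) or resets (Mhammedi et al., 2024). Xie and Jiang (2021) use realizability alone, with strongly exploratory data and a tournament over the class. Dann et al. (2018) study the obstacles to implementing value-based exploration with oracles.

Our algorithm draws on four earlier ideas:

- The Bellman equation is linear in the pair $(Q,V)$ (Du et al., 2021).
- Differences of squared losses can test Bellman equations (Antos et al., 2008).
- Optimism can be imposed through a penalty (Zhang, 2022).
- Transductive online learning reduces to ERM through random playouts (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). Banihashem and Hajiaghayi (2026) recently used playouts to obtain $\sqrt T$ regret in adversarial contextual bandits.

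**Limits of regression.** Golowich et al. (2024) separate exploration from regression in Block MDPs, and Rohatgi and Foster (2025) identify two-context regression as a minimal oracle there. Kane et al. (2022) prove hardness under linear value functions. Our lower bound concerns four fully observed states per context and covers all convex losses at once. Geometric amplification of errors across layers, which we use, appears in Weisz et al. (2021) and Wang et al. (2021).

## 4 Main Results and Algorithm

We first state the results and then describe the components of the algorithm. Proofs of the lemmas in this section are in Appendix B.

### 4.1 Main Results

**Overview of Algorithm 1.** Epoch $m$ has $K$ phases, and each phase has $m$ segments of doubling length. Every context has a *profile*, which determines an optimistic policy. After a segment, an *audit* gives each active profile one of two verdicts.

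- A *pass* keeps the policy, which is then tested on the next, longer segment.
- A *cut* shrinks an ellipsoid and suspends exploration at that context until the next phase.

A profile that passes a whole phase is done. Profiles are computed only for contexts that arrive.

**Theorem 4.1.** Under Assumption 2.1, Algorithm 1 with a signed least-squares oracle satisfies, for every $T$,
$$\mathrm{Reg}(T)\lesssim\sqrt{H^7S^{11}A^5\,T\log|\mathcal F|}\;\log^{7/2}(2HSAT).$$
It makes $O(T^4)$ oracle calls and runs in time $\mathrm{poly}(H,S,A,T)$.

**Theorem 4.2.** Let $H\ge2$ and $T\le2^H$. For every learner that makes at most $2^H$ calls to a convex ERM oracle, there is an instance satisfying Assumption 2.1, with $S=4$, $A=256$ and $\log|\mathcal F|=O(H^7)$, on which
$$\mathrm{Reg}(T)\ge T/200.$$

**Theorem 4.3.** Consider any oracle whose answer is a member of $\mathcal F$ determined by the class and the query. Let $16(q+1)\le T\le2^{H/2}$. For every learner that makes at most $q$ calls, there is an instance satisfying Assumption 2.1, with $S=A=2$ and $|\mathcal F|=16(q+1)$, on which
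$$\mathrm{Reg}(T)\ge\frac{T}{32(q+1)}.$$

The dependence on $T$ and $\log|\mathcal F|$ in Theorem 4.1 is optimal up to logarithmic factors, already for $H=1$ (Agarwal et al., 2012). Theorem 4.1 applies to the instances of Theorem 4.2, so the two oracles are exponentially separated.

Theorem 4.2 allows unlimited computation between calls. It therefore rules out fitted value iteration and fitted policy iteration over $\mathcal F$, with any bonuses, reweighting or ensembles. It also holds for a class of $Q$-functions alone, since a loss may ignore the $V$ entries.

**Computational efficiency.** The policy is updated only $O(HS^2A\log^3(2HSAT))$ times, but evaluating it requires oracle calls. A number of calls polynomial in $T$ is unavoidable. With $H=\lceil2\log_2T\rceil$, Theorem 4.3 shows that a regret bound of the form in Theorem 4.1 needs $\sqrt T/\mathrm{polylog}(T)$ calls.

In epoch $m$, the algorithm uses
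$$\varepsilon=\frac{2^{-m}}{24},\qquad K=\Big\lceil13HS^2A\log_2\frac{HSA}{\varepsilon}\Big\rceil,\qquad\eta=\frac1{10Km},\qquad\Xi=\frac{SKH^2}{\varepsilon^2}.$$
In segment $j\in[m]$ of any phase, it uses $b=2^{2-j}\ge96\varepsilon$ and
$$\kappa=\frac{\sqrt{\varepsilon b}}{2H},\quad\tau=\eta\sqrt{\frac\varepsilon b},\quad\gamma=\frac{20\eta}b,\quad\Gamma=\frac{10}\kappa,\quad n=\Big\lceil\frac{36S\Gamma^2\log|\mathcal F|}{\eta^2}\Big\rceil,\quad L=\Big\lceil\frac{8S\Xi\Gamma^2}{\eta^2}\Big\rceil.$$

> **Algorithm 1: Pass or Cut**
>
> For each epoch $m=1,2,\dots$, phase $k\in[K]$ and segment $j\in[m]$, repeat for $n$ rounds:
>
> 1. Observe $c$ and compute its profile $x=\mathrm{Replay}_m(c)$.
> 2. If $x$ is active, play $\pi(x)$. Otherwise play $\pi(\mathrm{Replay}_{m-1}(c))$, or any policy if $m=1$.
> 3. Store $x$ and the trajectory vector $o$ in the data of this segment.
>
> **Subroutine $\mathrm{Replay}_m(c)$**, run with fresh randomness each time:
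>
> Start from the active profile with context $c$ and all $\Sigma_z=I/(8HS^2A)$. For each completed segment $(k,j)$ of epoch $m$, in order:
>
> 1. If the profile is active, audit it with the data of that segment.
> 2. On a cut $(z,v)$, add $vv^\top$ to $\Sigma_z$ and mark the profile waiting.
> 3. If $j=m$, mark an active profile done, or a waiting profile active.

### 4.2 Detailed Construction and Guarantees of Each Component

**Residuals and profiles.** Let $z=(h,s,a)$ range over $[H]\times\mathcal S\times\mathcal A$. The *residual vector* $\theta_z(f,c)\in\mathbb R^{2S}$ has coordinates
$$\theta_z(f,c)(r,s')=Q_f^h(s,a;c)-r-V_f^{h+1}(s';c),\qquad(r,s')\in\{0,1\}\times\mathcal S.$$
It satisfies $\|\theta_z\|^2\le8S$.

We encode a trajectory as $o=(o_z)_z$. For each visited $z=(h,s^h,a^h)$, set $o_z=(1-r^h)e_{(0,s^{h+1})}+r^he_{(1,s^{h+1})}$, where $e_{(r,s')}$ are the coordinate vectors. For all other $z$, set $o_z=0$. By (1), under every context and policy,
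$$\mathbb E\langle o_z,\theta_z(f_\star,c)\rangle=0\quad\text{for all }z.\tag{2}$$

A profile $x$ consists of a context $c$, positive definite matrices $(\Sigma_z)_z$, and a status: active, waiting or done. With $\theta_z=\theta_z(f,c)$, define
$$\Psi(f,x)=\sum_z\|\theta_z\|_{\Sigma_z}^2,\qquad\phi(f,x)=\big(\Sigma_z^{1/2}\theta_z\theta_z^\top\big)_z.$$
Then
$$\|\phi(f,x)\|^2\le8S\,\Psi(f,x).\tag{3}$$
Initially $\Psi\le1$. The analysis will keep $\mathbb E\Psi(f_\star,x)\le2$.

**Planning.** For a radius $\beta\in\{1,2,4,\dots\}$, set $\widehat V_\beta^{H+1}=0$ and
$$\widehat Q_\beta(z)=\min\Big\{1,\ \max_{\|w\|_{\Sigma_z}\le\beta}\ \min_{r,s'}\big[w(r,s')+r+\widehat V_\beta^{h+1}(s')\big]\Big\},\qquad\widehat V_\beta^h(s)=\max_a\widehat Q_\beta(h,s,a).$$
Let $\beta=\beta(x)$ maximize $\widehat V^1_\beta(s^1)-2\varepsilon\beta^2$. For this radius, let $\pi(x)$ be the greedy policy and let $w_z$ be the maximizing vectors. Ties are broken by a fixed rule, so the plan depends only on $(\Sigma_z)_z$. The radius is chosen separately for each profile because $\Psi(f_\star,x)$ is small only on average.

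**Lemma 4.1.** Every profile has $\varepsilon\beta^2\le1$. If $o$ is generated by $\pi(x)$ under $c$, then
$$\mathbb E\Big[\sum_z\langle o_z,w_z\rangle\,\Big|\,x\Big]\ge\mathrm{reg}(\pi(x),c)+2\varepsilon\beta^2-2\varepsilon-8\varepsilon\Psi(f_\star,x).$$

**Verdicts and scores.** A *forecast* is a family $W=(W_z)_z$ of positive semidefinite matrices. It will be the second moment of $\theta_z(f,c)$ over plausible functions $f$. Put $\widetilde W_z=W_z+\tau\beta\kappa^2I$. An active profile receives a verdict and a *score* $g:\mathcal F\to\mathbb R$ as follows.

- **Pass**, if $\widetilde W_z\succeq\tau\beta\Sigma_z^{-1}$ for every $z$. With $u_z=\widetilde W_z^{-1}w_z$, the score is $g(f)=-\gamma\sum_z\langle u_z,\theta_z\rangle\langle o_z,\theta_z\rangle$.
- **Cut** $(z,v)$ otherwise, where $v^\top\Sigma_z^{-1}v=1$ and $v^\top\widetilde W_zv<\tau\beta$. The score is $g(f)=\langle v,\theta_z\rangle^2$.

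Other profiles have no verdict and score $0$. The verdict does not depend on $o$. Write $g[W]$ for the score with each $\theta_z\theta_z^\top$ replaced by $W_z$.

A cut is a direction in which all plausible residuals are small. If there is no such direction, then $w_z$ is nearly a combination of plausible residuals. A Bellman error of the plan would then show up as a Bellman error of those functions.

**Lemma 4.2.** Every score has the form $g(f)=\langle C,\phi(f,x)\rangle$, with $\|C\|\le\Gamma$ and $g[W]=\langle C,(\Sigma_z^{1/2}W_z)_z\rangle$. A cut satisfies $\|v\|\le1/\kappa$ and $g[W]\le\tau\beta$. A pass satisfies
$$g[W]\le-\gamma\Big(\sum_z\langle o_z,w_z\rangle-\varepsilon\beta^2-\frac b{16}\Big).$$

**Lemma 4.3.** A profile is cut fewer than $K$ times in an epoch, so it is done when the epoch ends. Throughout the epoch, $\Psi(f,x)\le\Xi$ for all $f$.

**The audit.** Given the data $(x_t,o_t)_{t\le n}$ of a segment, the *forecaster* processes $t=1,\dots,n$ in order. At step $t$ it calls the oracle $L$ times, each time with fresh standard Gaussian arrays $G_i$, to maximize
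$$J_t(f)=\sum_{i<t}g_i(f)+3\Gamma\sum_{i>t}\langle G_i,\phi(f,x_i)\rangle-\eta\sum_{i=1}^n\Psi(f,x_i).\tag{4}$$
Appendix E shows that this is a signed least-squares problem. The forecast $W_t$ averages $\theta_z(f,c_t)\theta_z(f,c_t)^\top$ over the $L$ answers. The forecaster issues the verdict for $(x_t,W_t)$, then reads $o_t$ and forms the score $g_t$.

**Lemma 4.4.** For any data from a segment and any $f\in\mathcal F$,
$$\mathbb E\sum_{t=1}^n\big(g_t(f)-\eta\Psi(f,x_t)-g_t[W_t]\big)\le2\eta n,$$
where the expectation is over the Gaussians.

To *audit* a new profile $x$, draw $t$ uniformly from $[n]$ and replace $x_t$ by $x$. Run the forecaster up to step $t$ and return its verdict. This needs no trajectory for $x$ and no extra samples from $\mathcal D$.

## 5 Regret Analysis

This section gives the main step of the analysis. Full proofs are in Appendix C.

Fix a segment. Let $x$ be the profile of a fresh context on entering that segment, and audit it if it is active. With expectations over all randomness, including the history, define
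$$B=\mathbb E\big[\mathbb 1(\text{active})\big(\mathrm{reg}(\pi(x),c)+\varepsilon\beta^2\big)\big],\qquad B'=\mathbb E\big[\mathbb 1(\text{pass})\big(\mathrm{reg}(\pi(x),c)+\varepsilon\beta^2\big)\big].$$
Let $\Delta=\mathbb E[\mathbb 1(\text{cut})\langle v,\theta_z(f_\star,c)\rangle^2]$. This is the expected increase in $\Psi(f_\star,x)$ caused by the audit.

**Lemma 5.1.** If $\mathbb E\Psi(f_\star,x)\le2$ and $B\le b$, then $\Delta\le10\eta$ and $B'\le b/2$.

**Proof sketch.** By (2), pass scores have mean zero at $f_\star$, so the mean score of $f_\star$ is $\Delta$. Lemma 4.4 bounds it by the mean of $g[W]$, up to $4\eta$. By Lemmas 4.1 and 4.2, that mean is at most $-\gamma B'+6\eta$. Hence $\Delta+\gamma B'\le10\eta$, which controls both quantities.

So the regret of the exploring contexts halves whenever the segment length doubles. The $Km$ segments of an epoch together add at most $1$ to $\mathbb E\Psi(f_\star,x)$. Summing over segments gives Theorem 4.1.

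## 6 Lower Bounds: Convex Losses and Few Oracle Calls

We describe the instance behind Theorem 4.2. All proofs, including that of Theorem 4.3, are in Appendix D.

**A random MDP.** States are $s=(s_1,s_2)\in\{\pm1\}^2$, starting from $(1,1)$. Actions are $a=(a_1,a_2)\in[128]\times\{\pm1\}$. For each layer $h$, draw independently and uniformly:

- a sign $\chi_h$;
- an index $j_h\in[128]$;
- signs $\xi_h(s,j)$ for all states $s$ and all $j\in[128]$.

Call this collection $\omega_h$, and let $\omega=(\omega_h)_h$. Define
$$\sigma_h(s,a)=a_2\,\xi_h(s,a_1),\qquad\rho_h(s,a)=\begin{cases}1/4&\text{if }\chi_hs_2=1\text{ and }a_1=j_h,\\-1/60&\text{otherwise.}\end{cases}$$
For $h<H$, let $P^h(s'\mid s,a)=Z_h(s,a,s')/4$, where
$$Z_h(s,a,s')=1+\sigma_h(s,a)\Big(\rho_h(s,a)s'_1+\tfrac12\chi_{h+1}s'_2\Big)\in\big[\tfrac14,\tfrac74\big].$$
The last transition leads to a fixed state.

Let $\lambda_h=2^{-h}/60$. The reward in layer $h$ is $15\lambda_h(1+s_1)$. In layer $H$, a *final coin* adds a further $1/2$ with probability $\frac12+2\lambda_H\chi_Hs_2$. The total reward is at most $1$.

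Call a law of $\omega$ a *posterior* if its density with respect to the uniform law is proportional to $\prod_{h\le h_0}Z_h(s^h,a^h,s^{h+1})$, for some partial trajectory and some $0\le h_0<H$. This ignores only the final coin, whose bias is exponentially small.

**Lemma 6.1.** The optimal table of this MDP is a fixed affine function of a vector $X(\omega)$ with values in a set $\mathcal X\subset\mathbb R^d$, where $d$, $\log|\mathcal X|$ and $\max_{x\in\mathcal X}\|x\|^2$ are all $O(H)$. Under every posterior, $X$ has mean $0$ and covariance at least $I/(49H)$.

Call a law on $\mathcal X$ *balanced* if it has these last two properties. The next lemma gives one set of decoys that beats the truth for every convex loss.

**Lemma 6.2.** Let $N=16\cdot4^H$. There is a set $\mathcal G\subset(\operatorname{conv}\mathcal X)^N$ with $\log|\mathcal G|=O(H^7)$ and the following property. For all convex $\ell_1,\dots,\ell_N:\operatorname{conv}\mathcal X\to\mathbb R$ and all independent $X_1,\dots,X_N$ with balanced laws,
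$$\mathbb P\Big(\sum_c\ell_c(X_c)<\min_{y\in\mathcal G}\sum_c\ell_c(y_c)\Big)\le\frac1N.$$

The hard CMDP gives each of $N$ equally likely contexts an independent copy of $\omega$. The value class consists of the decoys and $f_\star$. With high probability the oracle never returns $f_\star$.

## 7 Discussion

Value realizability suffices for oracle-efficient learning in tabular CMDPs. Compared with the bandit case, it requires both a nonconvex loss and many more oracle calls. Several questions remain.

**Sharper rates.** The polynomial factor in Theorem 4.1 is much larger than the model-based one, and the bound holds in expectation. The number of calls lies between $\widetilde\Omega(\sqrt T)$ and $O(T^4)$, and we do not know its exact order.

**Scope of the lower bounds.** Both lower bounds concern black-box access to the class, and they do not exclude algorithms that use its structure. Theorem 4.2 requires convexity in the table. It does not cover a squared Bellman residual with $\max_aQ$ inside the square.

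**Beyond tabular CMDPs.** The residual vectors are finite-dimensional because there are few next states. Linear and low-rank CMDPs would need a substitute for this property.

## A Technical Tools

**Lemma A.1.** Let $D\ge0$ be convex with $D(0)=0$, and let $G$ be standard Gaussian. If $\|C\|\le\Gamma$, then $D(C)\le\mathbb ED(3\Gamma G)$.

**Proof.** Assume $C\ne0$ and put $e=C/\|C\|$. The event $\langle G,e\rangle>0$ has probability $1/2$, and on it $G$ has mean $\sqrt{2/\pi}\,e$. The function $t\mapsto D(te)$ is nondecreasing for $t\ge0$, and $3\sqrt{2/\pi}>2$. By Jensen's inequality,
$$\mathbb ED(3\Gamma G)\ge\tfrac12D\big(3\Gamma\sqrt{2/\pi}\,e\big)\ge\tfrac12D(2C)\ge D(C).\qquad\square$$

**Lemma A.2.** Let $X,Y$ be finitely supported random vectors with the same mean $\mu$, and let $X$ have covariance $\Omega\succ0$. Suppose $|\langle y-\mu,\Omega^{-1}(x-\mu)\rangle|\le1$ for all $x,y$ in their supports. Then $Y$ lies in the convex hull of the support of $X$, and $\mathbb E\ell(Y)\le\mathbb E\ell(X)$ for every convex $\ell$.

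**Proof.** Reweight the law of $X$ by $1+\langle y-\mu,\Omega^{-1}(X-\mu)\rangle$. The result is a probability law with mean $y$. Apply Jensen's inequality to it, then average over $y\sim Y$. $\square$

**Lemma A.3.** Let $U$ be a sum of independent, centered, finitely supported variables, all of whose atoms have probability at least $p$, where $p\le1/3$. Then $\mathbb P(U\le0)\ge p/4$.

**Proof.** Assume $\mathbb EU^2>0$. Each summand has $\max U_i^2\le\mathbb EU_i^2/p$, so $\mathbb EU_i^4\le(\mathbb EU_i^2)^2/p$. Expanding gives $\mathbb EU^4\le(\mathbb EU^2)^2/p$. By Hölder's inequality,
$$(\mathbb E|U|)^2\ge(\mathbb EU^2)^3/\mathbb EU^4\ge p\,\mathbb EU^2.$$
Also $\mathbb E|U|=2\mathbb E[|U|\mathbb 1(U\le0)]\le2\sqrt{\mathbb EU^2\,\mathbb P(U\le0)}$. Combine the two bounds. $\square$

**Lemma A.4 (Haussler and Welzl, 1987).** Consider a probability measure on a finite set, a family of subsets of VC dimension at most $D\ge1$, and $\epsilon\in(0,1/2)$. Some set of $O((D/\epsilon)\log(D/\epsilon))$ points meets every member of the family that has measure at least $\epsilon$.

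## B Proofs from Section 4

**Proof of Lemma 4.1.** All values $\widehat V$ lie in $[0,1]$. Comparing $\beta$ with the radius $1$ gives $2\varepsilon\beta^2\le1+2\varepsilon$, so $\varepsilon\beta^2\le1$.

Let $\beta_\star$ be the smallest radius with $\beta_\star^2\ge\Psi(f_\star,x)$. Then $\beta_\star^2\le1+4\Psi(f_\star,x)$. At this radius $w=\theta_z(f_\star,c)$ is feasible, and
$$w(r,s')+r+\widehat V^{h+1}_{\beta_\star}(s')=Q^h_\star(s,a;c)+\widehat V^{h+1}_{\beta_\star}(s')-V^{h+1}_\star(s';c).$$
Backward induction gives $\widehat V_{\beta_\star}\ge V_\star$. By the choice of $\beta$,
$$\widehat V^1_\beta(s^1)\ge V^1_\star(s^1;c)+2\varepsilon\beta^2-2\varepsilon-8\varepsilon\Psi(f_\star,x).$$

Along a trajectory of the greedy policy, each visited $o_z$ is a probability vector. Hence
$$\widehat V^h_\beta(s^h)=\widehat Q_\beta(z)\le\langle o_z,w_z\rangle+r^h+\widehat V^{h+1}_\beta(s^{h+1}).$$
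Summing gives $\sum_z\langle o_z,w_z\rangle\ge\widehat V^1_\beta(s^1)-\sum_hr^h$. Take expectations. $\square$

**Proof of Lemma 4.2.** For a cut, $v^\top W_zv+\tau\beta\kappa^2\|v\|^2<\tau\beta$. This gives $g[W]\le\tau\beta$ and $\|v\|\le1/\kappa$. The array $C$ has the single nonzero block $\Sigma_z^{-1/2}vv^\top$, whose norm is $\|v\|\le\Gamma$.

For a pass,
$$\tau\beta\max\big\{\|u_z\|^2_{\Sigma_z^{-1}},\ \kappa^2\|u_z\|^2\big\}\le u_z^\top\widetilde W_zu_z=\langle u_z,w_z\rangle\le\beta\|u_z\|_{\Sigma_z^{-1}}.$$
Thus $\|u_z\|_{\Sigma_z^{-1}}\le1/\tau$ and $\|u_z\|\le1/(\tau\kappa)$. The blocks of $C$ are $-\gamma\Sigma_z^{-1/2}u_zo_z^\top$. Only $H$ of the $o_z$ are nonzero, and each has norm at most $1$, so
$$\|C\|\le\gamma\sqrt H/\tau=20\sqrt{H/(\varepsilon b)}\le\Gamma.$$
Finally, $\|w_z-W_zu_z\|=\tau\beta\kappa^2\|u_z\|\le\kappa\beta$. Therefore
$$g[W]=-\gamma\sum_z\langle o_z,W_zu_z\rangle\le-\gamma\Big(\sum_z\langle o_z,w_z\rangle-H\kappa\beta\Big),$$
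and $H\kappa\beta=\frac12\sqrt{\varepsilon\beta^2b}\le\varepsilon\beta^2+b/16$. $\square$

**Proof of Lemma 4.3.** Since $b\ge96\varepsilon$, every cut has $\|v\|^2\le H^2/(24\varepsilon^2)$. Since $v^\top\Sigma_z^{-1}v=1$, it doubles $\det\Sigma_z$.

Suppose $z$ has been cut $2Sy$ times, for a real $y\ge0$, and put $U=H^3S^2A/(3\varepsilon^2)$. Apply the AM–GM inequality to the eigenvalues of $8HS^2A\,\Sigma_z$ to get
$$2^y\le1+yU\le2U\cdot2^{y/2}.$$
So $y\le2\log_2(2U)\le6\log_2(HSA/\varepsilon)$. The total number of cuts is at most $12HS^2A\log_2(HSA/\varepsilon)<K$. Hence some phase has no cut, and the profile is done after that phase.

Each cut adds at most $8S\|v\|^2$ to $\Psi(f,x)$. Thus $\Psi(f,x)\le1+SKH^2/(3\varepsilon^2)\le\Xi$. $\square$

**Proof of Lemma 4.4.** Let $C_t$ be the array of $g_t$ from Lemma 4.2. Hold $g_1,\dots,g_{t-1}$ fixed, and let $\mathbb E_G$ average over fresh Gaussians in (4). With $\hat f$ the oracle's maximizer of $J_t$, define
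$$\Phi_t(C)=\mathbb E_G\max_f\big[J_t(f)+\langle C,\phi(f,x_t)\rangle\big],\qquad\bar\phi_t=\mathbb E_G\,\phi(\hat f,x_t).$$
The function $D(C)=\Phi_t(C)-\Phi_t(0)-\langle C,\bar\phi_t\rangle$ is convex and vanishes at $0$. Substituting $\hat f$ in the maximum shows that it is nonnegative.

Lemma A.1 holds for all $\|C\|\le\Gamma$ simultaneously. So, however $C_t$ was chosen,
$$\Phi_t(C_t)\le\mathbb E_{G_t}\Phi_t(3\Gamma G_t)+\langle C_t,\bar\phi_t\rangle.$$
For $t\ge2$, the first term on the right equals $\Phi_{t-1}(C_{t-1})$. Telescoping gives
$$\max_f\sum_t\big(g_t(f)-\eta\Psi(f,x_t)\big)\le\mathbb E_G\max_fY_f+\sum_t\langle C_t,\bar\phi_t\rangle,\tag{5}$$
where $Y_f=\sum_i\big(3\Gamma\langle G_i,\phi(f,x_i)\rangle-\eta\Psi(f,x_i)\big)$.

Take $\lambda=\eta/(36S\Gamma^2)$. By (3),
$$\mathbb Ee^{\lambda Y_f}\le\exp\Big((36S\Gamma^2\lambda^2-\lambda\eta)\sum_i\Psi(f,x_i)\Big)=1.$$
Hence $\mathbb E_G\max_fY_f\le\lambda^{-1}\log|\mathcal F|\le\eta n$.

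Finally, $g_t[W_t]=\langle C_t,\hat\phi_t\rangle$, where $\hat\phi_t$ averages $L$ conditionally independent copies of $\phi(\hat f,x_t)$. By (3) and Lemma 4.3,
$$\mathbb E\big|\langle C_t,\bar\phi_t-\hat\phi_t\rangle\big|\le\Gamma\,\mathbb E\|\bar\phi_t-\hat\phi_t\|\le\Gamma\sqrt{8S\Xi/L}\le\eta.$$
Substitute both bounds in (5). $\square$

## C Proofs from Section 5

**Proof of Lemma 5.1.** Condition on the history before the segment. The pairs $(x_t,o_t)$ are then i.i.d., and the fresh profile $x$ is an independent copy of $x_1$.

The forecast $W_t$ depends only on $x_1,\dots,x_n$, on $o_1,\dots,o_{t-1}$ and on the Gaussians. This has two consequences.

1. The profile $x$ and its verdict have the same joint law as $x_t$ and its verdict in a run on the original data, with $t$ uniform.
2. Given $W_t$ and an active $x_t$, the vector $o_t$ is distributed as a trajectory of $\pi(x_t)$ under $c_t$.

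Now average over the history as well. By (2), $\frac1n\sum_t\mathbb Eg_t(f_\star)=\Delta$. By Lemmas 4.1 and 4.2,
$$\frac1n\sum_t\mathbb Eg_t[W_t]\le\tau\,\mathbb E[\beta\,\mathbb 1(\text{active})]-\gamma B'+\gamma\Big(2\varepsilon+8\varepsilon\,\mathbb E\Psi(f_\star,x)+\frac b{16}\Big).$$
By Cauchy–Schwarz, the first term is at most $\tau\sqrt{B/\varepsilon}\le\eta$. Since $18\varepsilon\le3b/16$, the last term is at most $\gamma b/4=5\eta$. Lemma 4.4 with $f=f_\star$ gives
$$\Delta+\gamma B'\le2\eta+2\eta+\eta+5\eta=10\eta=\gamma b/2.$$
Both terms on the left are nonnegative, which proves the claim. $\square$

**Proof of Theorem 4.1.** Fix epoch $m$, and write $K_m$ for its value of $K$. At the start of the epoch, $\Psi(f_\star,x)\le1$. At the start of each phase, $B\le2$ by Lemma 4.1. A pass leaves the plan unchanged, so $B'$ for one segment equals $B$ for the next segment of the phase.

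By induction and Lemma 5.1, every segment $(k,j)$ satisfies
$$\mathbb E\Psi(f_\star,x)\le1+10\eta Km=2,\qquad B\le2^{2-j},\qquad B'\le2^{1-j}.$$
By Lemma 4.3, every profile becomes done by passing the last segment of some phase. So after the epoch, the policy $\pi(\mathrm{Replay}_m(c))$ has expected regret at most $K_m2^{1-m}$.

A round in segment $j$ of epoch $m$ therefore has expected regret at most $2^{2-j}+K_m2^{2-m}$. The first term accounts for active profiles and the second for all others. For $m=1$ the bound is trivial.

Let $\Lambda_m=SH^2K_m^3m^2\log|\mathcal F|$. Segment $j$ has length $\Theta(\Lambda_m2^{m+j}/K_m)$. Thus epoch $m$ has length $\Theta(\Lambda_m4^m)$ and regret
$$O\big(\Lambda_m2^m(m+K_m)\big)=O(K_m\Lambda_m2^m).$$

Let round $T$ lie in epoch $M$. If $M=1$, then $T\lesssim\Lambda_1$, so $\mathrm{Reg}(T)\le T\lesssim\sqrt{\Lambda_1T}$. Otherwise $T\gtrsim\Lambda_{M-1}4^{M-1}\gtrsim\Lambda_M4^M$, and
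$$\mathrm{Reg}(T)\lesssim K_M\Lambda_M2^M\lesssim K_M\sqrt{\Lambda_MT}.$$
Substitute $M\lesssim\log(2T)$ and $K_M\lesssim HS^2A\log(2HSAT)$ to obtain the regret bound. Appendix E proves the computational claims. $\square$

## D Proofs from Section 6

**Proof of Lemma 6.1.** *Values.* Put $\psi_h=15\rho_h+\frac12$. It equals $17/4$ when $\rho_h=1/4$, and $1/4$ otherwise. We claim that, for constants $v_h$,
$$V_\star^h(s)=v_h+\lambda_h(15s_1+\chi_hs_2).$$
This holds for $h=H$, where $Q_\star^H(s,a)=V_\star^H(s)$. Suppose it holds for $h+1$. Under $P^h$ we have $\mathbb Es'_1=\sigma_h\rho_h$ and $\mathbb E\chi_{h+1}s'_2=\sigma_h/2$. Hence
$$Q^h_\star(s,a)=15\lambda_h(1+s_1)+v_{h+1}+\lambda_{h+1}\sigma_h(s,a)\psi_h(s,a).\tag{6}$$
Since $\max_a\sigma_h\psi_h=\frac94+2\chi_hs_2$ and $2\lambda_{h+1}=\lambda_h$, the claim follows.

*Means.* The signs $\xi_h$ occur in no factor other than $Z_h$, and averaging over them turns $Z_h$ into $1$. So $\prod_{h\le h_0}Z_h$ is already a normalized density, and each $\chi_h$ stays uniform under it. Every entry of $V_\star$, and of $Q^H_\star$, therefore keeps its prior mean.

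For (6), we show that $\sigma_h(s,a)\psi_h(s,a)$ has posterior mean $0$. This is clear if the sign $\xi_h(s,a_1)$ does not occur in the density. If it does, averaging over all the signs $\xi$ leaves, up to sign,
$$s_1^{h+1}\,\mathbb E[\psi_h\rho_h]+\tfrac12s_2^{h+1}\,\mathbb E[\psi_h]\,\mathbb E[\chi_{h+1}],$$
with expectations under the prior. The second term is zero. So is the first, because
$$\mathbb E[\psi_h\rho_h]=\frac1{256}\cdot\frac{17}4\cdot\frac14-\frac{255}{256}\cdot\frac14\cdot\frac1{60}=0.$$

*Coordinates.* Layer $h$ of the table depends only on $\omega_h$, which is uniform on a set of constant size $C_0$. Center this layer and whiten it on its span. This gives a vector $X^h(\omega_h)$ of dimension at most $C_0$, with identity covariance under the prior. Each value of $X^h$ has probability at least $1/C_0$, so $\|X^h\|^2\le C_0$. Let $X=(X^h)_h$. It is linear in the centered table, so its posterior mean is $0$.

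*Covariance.* For a unit vector $e=(e^h)_h$, choose $h$ with $\|e^h\|^2\ge1/H$. Given the other layers, the posterior density of $\omega_h$ is proportional to a product of at most two factors in $[\frac14,\frac74]$. It is therefore at least $1/49$. Hence the conditional variance of $\langle e,X\rangle$ is at least $\|e^h\|^2/49$, and so is its variance. $\square$

**Proof of Lemma 6.2.** Let $R=\max\{1,\max_{x\in\mathcal X}\|x\|\}$, and put
$$\zeta=\frac1{49H},\qquad\alpha=\frac{\zeta}{8R\sqrt d},\qquad\mathcal Y=\{\pm\alpha\}^d.$$
Note that $HR^2/\alpha^2=O(H^6)$. Lemma A.2, applied to the prior of $X$ and the uniform law on $\mathcal Y$, shows that $\mathcal Y\subset\operatorname{conv}\mathcal X$.

Let $\nu$ be the $N$-fold product of $(1-\frac1N)\mathrm{Unif}(\mathcal Y)+\frac1N\mathrm{Unif}(\mathcal X)$. Write $\mathcal L(y)=\sum_c\ell_c(y_c)$. We claim that, for an absolute constant $C_1$ and every $t$,
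$$\mathbb P\big(\mathcal L(X_1,\dots,X_N)\le t\big)\ge\frac1N\quad\Longrightarrow\quad\nu(\mathcal L\le t)\ge e^{-C_1H^7}.\tag{7}$$

*Step 1: conditioning changes few marginals.* This step follows Marton (1986). Let $p_c$ be the law of $X_c$, let $p'_c$ be its law given $\mathcal L\le t$, and let $\delta_c$ be their total variation distance. By independence, $\sum_c\mathrm{KL}(p'_c\|p_c)\le\log N$. Pinsker's inequality then gives $\sum_c\delta_c^2\le2H$.

Call $c$ *heavy* if $\delta_c>\alpha/(4R)$, and *light* otherwise. At most $32HR^2/\alpha^2=O(H^6)$ indices are heavy.

*Step 2: replace each marginal.* For heavy $c$, let $Y_c$ be a fixed minimizer of $\ell_c$ on $\mathcal X$.

For light $c$, the mean $\mu_c$ of $p'_c$ satisfies $\|\mu_c\|\le2R\delta_c\le\alpha/2$. Its covariance is at least $(\zeta-R^2\delta_c-4R^2\delta_c^2)I\succeq(\zeta/2)I$. Let $Y_c\in\mathcal Y$ have independent coordinates and mean $\mu_c$. Lemma A.2 applies, because $2\alpha\sqrt d\cdot(2/\zeta)\cdot2R=1$.

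In both cases $\mathbb E\ell_c(Y_c)\le\mathbb E_{p'_c}\ell_c$. Take the $Y_c$ independent. Then $\mathbb E\mathcal L(Y)\le t$. Every atom of $Y_c$ has probability at least $4^{-d}$, so Lemma A.3 gives
$$\mathbb P(\mathcal L(Y)\le t)\ge4^{-d-1}.$$

*Step 3: change the measure.* The density of the light coordinates of $Y$, relative to uniform ones, has second moment
$$\prod_{c\text{ light}}\prod_{i\le d}\big(1+\mu_{c,i}^2/\alpha^2\big)\le e^{8HR^2/\alpha^2}.$$
Keep the heavy coordinates fixed and make the light ones uniform on $\mathcal Y$. By Cauchy–Schwarz, $\mathcal L\le t$ then has probability at least $16^{-d-1}e^{-8HR^2/\alpha^2}$.

Passing to $\nu$ costs a factor $(1-1/N)^N\ge1/4$, and a factor $1/(N|\mathcal X|)=e^{-O(H)}$ for each heavy index. This proves (7).

*Step 4: choose the decoys.* Encode each coordinate of $(\mathcal X\cup\mathcal Y)^N$ by an indicator vector. The sets $\{\mathcal L\le t\}$ become halfspaces in dimension $N|\mathcal X\cup\mathcal Y|$, so their VC dimension is $e^{O(H)}$. Lemma A.4 gives a set $\mathcal G$ of size $e^{O(H^7)}$ that meets every such set of measure at least $e^{-C_1H^7}$.

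If $t<\min_{\mathcal G}\mathcal L$, then $\{\mathcal L\le t\}$ misses $\mathcal G$. By (7), $\mathbb P(\mathcal L(X_1,\dots,X_N)\le t)<1/N$. Let $t$ increase to $\min_{\mathcal G}\mathcal L$. $\square$

**Proof of Theorem 4.2.** Let $\mathcal D$ be uniform on $[N]$, and draw $\omega(c)$ independently for each context. Use the affine map of Lemma 6.1 to identify each point of $\mathcal G$ with a map from contexts to tables. These are valid tables, since they are convex combinations of optimal tables. Let $\mathcal F$ list $\mathcal G$ and then $f_\star$, with ties broken in that order.

Define an *ideal process* by three changes:

1. Contexts are drawn without replacement.
2. The final coin is fair.
3. The oracle minimizes over $\mathcal G$ only.

In this process, the learner's choices and the oracle's answers depend on $\omega$ only through the observed transitions. Given the transcript at any time, the $\omega(c)$ are therefore independent, and each has a posterior law. By Lemmas 6.1 and 6.2, each call has probability at most $1/N$ that $f_\star$ is strictly better than all of $\mathcal G$.

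Couple the real and ideal processes until they first differ. They differ with probability at most
$$\frac{T^2}{2N}+2\lambda_HT+\frac{2^H}N\le\frac1{32}+\frac1{30}+\frac1{64}<0.1.$$

In the ideal process, $\omega(c_t)$ is uniform and independent of the first action $a$ of round $t$. So the event $\{\chi_1=1,\ a_1\ne j_1\}$ has probability $127/256>0.49$. In the real process it has probability at least $0.39$.

On this event, (6) gives $V^1_\star(s^1)-Q^1_\star(s^1,a)\ge4\lambda_2=1/60$. The regret averaged over the instance is thus at least $0.39\,T/60\ge T/200$. Some instance attains this average. $\square$

**Proof of Theorem 4.3.** Let $M=16(q+1)$. Contexts are uniform on $[M]\times[T^2]$, and we call the first coordinate the *group*. Each context has an independent uniform password in $\{0,1\}^H$. The state starts good and stays good as long as the actions match the password. Entering the whole password earns reward $1$ if the context is in group $i_\star$, where $i_\star$ is uniform. All other rewards are $0$.

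Let $f_i$ give the optimal tables when $i_\star=i$, and let $\mathcal F=(f_1,\dots,f_M)$. The function $f_i$ depends only on the passwords of group $i$. The class does not depend on $i_\star$.

Consider the *null run*, in which all rewards are $0$. Let $U$ be the set of groups in which the learner ever enters a whole password. We first bound $\mathbb E|U|$.

The contexts are distinct except with probability $1/M$. Condition on distinct contexts and on the learner's random seed. For a fixed sequence in $[M]^q$, consider the run in which the oracle returns the functions with these indices. In that run, each episode in an unlisted group succeeds with conditional probability $2^{-H}$. So $q+1$ such successes occur with probability at most $(T2^{-H})^{q+1}\le T^{-q-1}$.

The null run coincides with one of these $M^q$ runs. Hence $|U|>2q$ has conditional probability at most $M^qT^{-q-1}\le1/M$. It follows that $\mathbb E|U|\le2q+2=M/8$.

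Let $T_i$ count the rounds in group $i$. Then $\mathbb E\sum_iT_i^2\le T+T^2/M\le2T^2/M$. By Cauchy–Schwarz, $\mathbb E\sum_{i\in U}T_i\le T/2$.

The regret is the expectation of $T_{i_\star}$ minus the total reward, and this difference is nonnegative. If $i_\star\notin U$, the real run equals the null run and earns nothing. The regret averaged over the instance is therefore at least
$$\frac1M\,\mathbb E\sum_{i\notin U}T_i\ge\frac T{2M}=\frac{T}{32(q+1)}.\qquad\square$$

## E Computation

We work in exact real arithmetic. We count eigendecompositions and second-order cone programs of dimension $O(S)$ as polynomial-time operations.

**Oracle queries.** The objective (4) is a linear combination of products $\theta\theta'$ of two coordinates of a vector $\theta_z(f,c_i)$. Write
$$\theta\theta'=\tfrac12\big(\theta^2+\theta'^2-(\theta-\theta')^2\big).$$
Each of $\theta$, $\theta'$ and $\theta-\theta'$ is a difference of two table entries minus a constant. So maximizing (4) is one call to the oracle of Definition 2.1, with $O(nHS^3A)$ examples.

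**Number of calls.** A segment is audited only after it is complete, so $n\le T$. Also $\Xi=O(T)$: for $m=1$ we have $\Xi=O(n)$, and for $m\ge2$ we have $\Xi\lesssim\Lambda_m4^m\lesssim T$. Hence $L\le\lceil n\Xi\rceil=O(T^2)$.

An audit makes at most $nL$ calls, and the segments replayed in one round have total length at most $T$. This gives $O(T^3)$ calls per round and $O(T^4)$ calls in total.

**Other operations.** By Lemma 4.1, planning needs only the radii $\beta\le\varepsilon^{-1/2}$. For each radius it solves $HSA$ second-order cone programs in $2S+1$ variables. A verdict needs the smallest eigenpair of each matrix $\Sigma_z^{1/2}\widetilde W_z\Sigma_z^{1/2}$. The total running time is therefore $\mathrm{poly}(H,S,A,T)$.
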